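# Finite Difference Generalized Jacobians at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fowler and Kelley proved that a forward difference Jacobian with increment $h$ is within $O(h)$ of a generalized Jacobian at a nearby point, and that this suffices for the local theory of Newton's method and pseudo-transient continuation. Their theorem requires both the differences and the kinks of the nonlinearity to be aligned with the coordinate axes.

We ask how many function evaluations it takes to lift each requirement, using linear, nonadaptive difference formulas in exact arithmetic. For coordinate kinks in $\mathbb R^N$, products of a single generalized Jacobian with arbitrary vectors can be computed to accuracy $O(h+\epsilon)$ with $O(\min(N,\log(1/\epsilon)))$ evaluations each, and this order is optimal. The result is a matrix-free Newton-GMRES method that converges locally to within $O(h)$ of a regular solution, where the usual one can diverge. For smooth functions of piecewise smooth ridge functions in finitely many known directions, $O(\log(1/h))$ evaluations give the whole matrix, and no smaller order works for all sets of directions. For almost every set of four directions in the plane, the exact order is $\log(1/h)/\log\log(1/h)$.

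**Key words.** Generalized Jacobian, Finite differences, Semismooth functions, Newton-Krylov methods, Diophantine approximation

**AMS subject classifications.** 65H10, 65D25, 49J52, 11J83

## 1. Introduction

In this paper we determine the cost of differencing a nonsmooth map when the coordinate directions play no special role. Fowler and Kelley [9] studied pseudo-transient continuation ($\Psi tc$) for maps whose nonsmooth part acts on each variable separately. They showed that coordinate differences have small error in a combined forward and backward sense. They also pointed out that their analysis covers neither general operators nor the directions generated by a Krylov solver.

Both restrictions matter. Forward differences of the upwind switch $\max(0,x_1-x_2)$ return $(1,0)$ on the diagonal, whereas every generalized gradient is a multiple of $(1,-1)$. In §5 we give a map from the class in [9] for which finite difference Newton-GMRES diverges. It is natural to ask what a repair must cost. We obtain three answers.

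1. For coordinate kinks, a matrix-free product with error $O(h+\epsilon)$ costs on the order of $\min(N,\log(1/\epsilon))$ evaluations (Theorems 3.1 and 3.3).
2. For the maps (2.1), with kinks in any finite set of known directions, $O(\log(1/h))$ evaluations recover the estimate of [9]. No bound of smaller order holds for all sets of directions (Theorems 4.2 and 4.5).
3. For almost every set of four directions in the plane, the cost has exact order $\log(1/h)/\log\log(1/h)$ (Theorem 4.8).

The last two answers come from a link with number theory. An accurate formula with few nodes forces the cross ratio of the directions to be close to a root of a simple integer polynomial. Conversely, a suitable polynomial can be turned into a formula.

Earlier work asks for more information or gives a different conclusion. The multivariate secant methods of Potra, Qi, and Sun [15] treat two composite classes and use their structure. Piecewise linearization [10] needs the evaluation program. Khan and Yuan [13] show that central differences of a scalar, Lipschitz, directionally differentiable function of two variables converge to a generalized gradient at each fixed point. A Newton iteration needs an estimate for the full matrix that is uniform in the point. We know of no earlier bounds on the number of evaluations such an estimate requires outside the setting of [9].

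Our lower bounds concern linear formulas whose nodes and weights do not depend on the map or the base point. They do not cover adaptive or randomized procedures. The constant in Theorem 4.2 grows rapidly with the dimension and the number of directions. We do not determine the typical order for more than four directions.

In §2 we fix the setting and recall the convergence theory. We treat matrix-free products in §3 and general kink directions in §4. The divergence example is in §5.

## 2. Previous results

In this section we put the results of [9] in the form we need. Norms are Euclidean unless marked otherwise. We write $1_i$ for the $i$th coordinate vector, $\mathbf 1$ for the vector of ones, $t_+=\max(0,t)$, and $\Delta_uf(y)=f(y+u)-f(y)$.

### 2.1. Nonsmooth analysis

Let $B$ be a matrix with nonzero, pairwise nonparallel rows $b_1^T,\dots,b_m^T$. The class $\mathcal F(B)$ consists of the maps $F:\mathbb R^N\to\mathbb R^N$ of the form

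$$F(x)=S(\Phi(x)),\qquad \Phi(x)=\big(x,\phi_1(b_1^Tx),\dots,\phi_m(b_m^Tx)\big).\tag{2.1}$$

Here $S$ and $S'$ are Lipschitz continuous. Each $\phi_j$ is Lipschitz continuous and has finitely many break points, and $\phi_j'$ is Lipschitz continuous on each complementary interval. The *kinks* are the hyperplanes $b_j^Tx=\xi$ with $\xi$ a break point of $\phi_j$. The substitution operators of [9] correspond to $B=I$.

Let $\partial F$ be the generalized Jacobian [4]. Maps in $\mathcal F(B)$ are semismooth of order one, since that property is preserved by composition [8, Ch. 7]. That is, for fixed $x$,

$$F(x+w)-F(x)-Vw=O(\|w\|^2),\qquad V\in\partial F(x+w).$$

Up to a rescaling of $h$, the measure of accuracy in [9] is membership in

$$\mathcal D(x,C,h)=\{V:\ \operatorname{dist}(V,\partial F(\bar x))\le Ch\ \text{ for some }\bar x\text{ with }\|\bar x-x\|\le Ch\}.$$

An *average* is a finite convex combination $\nu$ of uniform probability measures on segments, none of which is orthogonal to any $b_j$. Put

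$$V_\nu(x)=\int F'(x+hy)\,d\nu(y).$$

The next lemma adapts the argument of [9, Theorem 3.1].

**Lemma 2.1.** *Let $F\in\mathcal F(B)$ and $\rho>0$. There are $C,h_0>0$ such that $V_\nu(x)\in\mathcal D(x,C,h)$ for all $x$, all $h\le h_0$, and all averages supported in $\|y\|\le\rho$.*

*Proof.* There are $\Gamma\ge2$ and $r_0>0$ such that any collection of kinks within distance $r\le r_0$ of a point has a common point within distance $\Gamma r$ of it. Indeed, there are finitely many collections. An inconsistent linear system has residual bounded away from zero, and for a consistent one the distance to the solution set is bounded by a multiple of the residual.

If there are $q$ kinks, consider the closed balls about $x$ of radii $\Gamma^i\rho h$, $0\le i\le q+1$. Two consecutive balls meet the same kinks. For small $h$, the larger one therefore contains a point $\bar x$ lying on every kink that meets it.

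Let $\|z-x\|\le\rho h$, with $z$ on no kink. The segment $(\bar x,z]$ meets no kink, so $F'$ is Lipschitz continuous along it and has a limit in $\partial F(\bar x)$. Thus $F'(z)$ is within $O(h)$ of the convex set $\partial F(\bar x)$, and so is $V_\nu(x)$. $\square$

### 2.2. Pseudo-transient continuation

An inexact $\Psi tc$ step from $x$, with scaling matrix $D$ and time step $\delta$, satisfies

$$\|(\delta^{-1}D+V)s+F(x)\|\le\eta\|F(x)\|.\tag{2.2}$$

Newton's method is the case $\delta=\infty$. We call a solution $x^*$ of $F(x)=0$ *regular* if every matrix in $\partial F(x^*)$ is nonsingular, and we write $e=x-x^*$. The following estimate is essentially that of [9, Theorems 3.2 and 4.1].

**Theorem 2.2.** *Let $x^*$ be a regular solution for $F\in\mathcal F(B)$, and let $C>0$. If $\|e\|$, $h$, and $\delta^{-1}$ are sufficiently small and $V\in\mathcal D(x,C,h)$, then $\delta^{-1}D+V$ has a uniformly bounded inverse, and (2.2) implies, for a constant $K$,*

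$$\|e+s\|\le K\big(\|e\|^2+(\eta+\delta^{-1})\|e\|+h\big).\tag{2.3}$$

*Proof.* The bound on the inverse follows from upper semicontinuity of $\partial F$. Semismoothness at $x^*$, applied at $\bar x$, gives $Ve-F(x)=O(\|e\|^2+h)$. If $r$ is the vector on the left of (2.2), then

$$(\delta^{-1}D+V)(e+s)=\delta^{-1}De+(Ve-F(x))+r.\qquad\square$$

## 3. Differences in arbitrary directions

In this section $B=I$. Difference quotients in different directions see different sides of a kink, so they need not be products with any one matrix.

### 3.1. Products by binary digits

Directions with entries in $\{0,1\}$, familiar from sparse Jacobian estimation [5], do not have this defect. We reduce to them by splitting a vector into its binary digits, a device used for linear filters in [14].

For $v\in[0,1]^N$ choose $\beta_1,\dots,\beta_\ell\in\{0,1\}^N$ with $\|v-\sum_k2^{-k}\beta_k\|_\infty\le2^{-\ell}$, and set

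$$\Pi(x;v)=\sum_{k=1}^{\ell}2^{-k}\,\frac{F(x+h\beta_k)-F(x)}h.\tag{3.1}$$

**Theorem 3.1.** *Let $F\in\mathcal F(I)$, and let $L,L_0,L_1$ be Lipschitz constants of $\Phi,S,S'$ in the maximum norm. There is $C$ such that, for small $h$, the matrix $V=\int_0^1F'(x+th\mathbf 1)\,dt$ lies in $\mathcal D(x,C,h)$, and*

$$\|\Pi(x;v)-Vv\|_\infty\le L_1L^2h+L_0L\,2^{-\ell}\qquad\text{for all }v\in[0,1]^N.$$

*Proof.* The first assertion is Lemma 2.1. Let $J=\int_0^1\Phi'(x+th\mathbf 1)\,dt$. Each component of $\Phi$ depends on one variable, so

$$\Phi(x+h\beta)-\Phi(x)=hJ\beta\qquad\text{for }\beta\in\{0,1\}^N.$$

Hence both $(F(x+h\beta)-F(x))/h$ and $V\beta$ are within $L_1L^2h/2$ of $S'(\Phi(x))J\beta$. Sum with weights $2^{-k}$, and use $\|V\|_\infty\le L_0L$ for the discarded digits. $\square$

Any vector can be written as $\|v\|_\infty(2u-\mathbf 1)$ with $u\in[0,1]^N$, so a general product needs one more difference, in the direction $\mathbf 1$. Alternatively, the $N$ coordinate differences give $V$ to within $O(h)$. The cost of accuracy $O(h+\epsilon)$ is therefore $O(\min(N,\log(1/\epsilon)))$.

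### 3.2. Local convergence

**Corollary 3.2.** *Let $x^*$ be a regular solution for $F\in\mathcal F(I)$. Compute the step by unrestarted GMRES, with zero initial iterate, relative tolerance $\eta<1$, and the products above. If $\|e\|$, $h$, $\delta^{-1}$, and $2^{-\ell}$ are sufficiently small, then GMRES terminates and (2.3) holds with $\eta+2^{-\ell}$ in place of $\eta$.*

*Proof.* We argue as in the smooth case [12, Ch. 6]. Let $Vq_i+r_i$ be the products computed for the orthonormal Arnoldi vectors $q_i$. The computation coincides with exact GMRES for $\delta^{-1}D+\tilde V$, where

$$\tilde V=V+\sum_ir_iq_i^T=V+O(h+2^{-\ell}).$$

The matrix $\delta^{-1}D+\tilde V$ has a bounded inverse, so GMRES terminates with $\|s\|=O(\|F(x)\|)$. Thus (2.2) holds for $V$ with forcing term $\eta+O(h+2^{-\ell})$, and Theorem 2.2 applies. $\square$

### 3.3. Optimality

Consider any rule of the form

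$$\Pi(x;v)=h^{-1}\sum_{k=1}^nc_k(v)F(x+hy_k(v)),$$

where the scalars $c_k$ and the nodes $y_k$ may depend on $v$ in any way.

**Theorem 3.3.** *Let $F(x)=x_+$ componentwise, and fix $h,C>0$ and $0<\epsilon\le1/2$. Suppose that for each $x$ there is $V\in\partial F(\bar x)$, with $\|\bar x-x\|\le Ch$, such that $\|\Pi(x;v)-Vv\|_\infty\le\epsilon$ for all $v\in[0,1]^N$. Then*

$$n>N/2\qquad\text{or}\qquad1920\,n\,16^n\ge1/\epsilon.$$

*Proof.* At $x=-th\mathbf 1$ the $i$th component of $\Pi$ is

$$g_i(v,t)=\sum_kc_k(v)\big((y_k(v))_i-t\big)_+.$$

Since $V$ is diagonal, $|g_i(v,t)-v_ig_i(\mathbf 1,t)|\le2\epsilon$. For large $T$ we have $g_i(\mathbf 1,T)=0$. We also have $g_i(\mathbf 1,-T)\ge1/2$, because $V=I$ there.

The interval $[-T,T]$ splits into at most $2n+1$ pieces on which both $g_i(v,\cdot)$ and $g_i(\mathbf 1,\cdot)$ are affine. On one of them $g_i(\mathbf 1,\cdot)$ changes by at least $1/(6n)$. Comparing slopes on that piece gives sets $J_i,J_i'\subset\{1,\dots,n\}$ with

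$$\Big|v_i-\frac{\sum_{k\in J_i}c_k(v)}{\sum_{k\in J_i'}c_k(\mathbf 1)}\Big|\le\omega:=24n\epsilon.$$

For a fixed choice of these sets, the vector of quotients is linear in $c(v)\in\mathbb R^n$. Hence the unit cube is covered by the $\omega$-neighborhoods, in the maximum norm, of at most $4^{nN}$ subspaces of dimension at most $n$.

We may assume $\omega\le1$ and $n\le N/2$. The ball of radius 2 in each subspace has an $\omega$-net with at most $(5/\omega)^n$ points. Comparing volumes,

$$1\le4^{nN}(5/\omega)^{N/2}(4\omega)^N.$$

Raising this to the power $2/N$ gives $1\le80\cdot16^n\omega$. $\square$

## 4. Kinks in arbitrary directions

In this section we approximate the whole matrix for general $B$. We assume $N\ge2$ and, adding rows if necessary, $m\ge3$.

### 4.1. Difference formulas

A *formula* is a list of nodes $y_k\in\mathbb R^N$ and weights $w_k\in\mathbb R^N$, $1\le k\le n$, that is exact for affine maps:

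$$\sum_kw_k=0,\qquad\sum_kw_ky_k^T=I.\tag{4.1}$$

Its difference Jacobian is

$$\partial_hF(x)=h^{-1}\sum_kF(x+hy_k)w_k^T.$$

A *scheme* assigns to each small $h$ a formula with $n(h)$ nodes in the unit ball. The scheme is *accurate for $B$* if for each $F\in\mathcal F(B)$ there is $C$ such that $\partial_hF(x)\in\mathcal D(x,C,h)$ for all $x$ and all small $h$.

For the lower bounds we assume less. A scheme *supports Newton's method for $B$* if, for each regular solution of each $F\in\mathcal F(B)$, there is $K$ such that $\partial_hF(x)$ is nonsingular and

$$\|e-\partial_hF(x)^{-1}F(x)\|\le K(\|e\|^2+h)\tag{4.2}$$

whenever $\|e\|$ and $h$ are small. Accurate schemes have this property by Theorem 2.2.

Given a formula and an average $\nu$, define the *residuals*

$$\sigma_j(\phi)=\sum_k\phi(b_j^Ty_k)w_k-b_j\int\phi'(b_j^Ty)\,d\nu(y)$$

for Lipschitz continuous $\phi:\mathbb R\to\mathbb R$. Integration along the segments of $\nu$ shows that $\sigma_j$ is a finite combination of point values of $\phi$, with vector coefficients.

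Let $p=m-1$. A *$p$-fold difference* is a functional $\phi\mapsto\Delta_{\tau_1}\cdots\Delta_{\tau_p}\phi(t)$. Such a term can be removed from one residual without changing the others. The construction is the switching component of discrete tomography [11].

**Lemma 4.1.** *Take a formula with $n$ nodes and an average. Suppose each residual is a combination of at most $q$ $p$-fold differences, plus a functional bounded by $\epsilon\operatorname{Lip}\phi$. Then there are a formula with at most $n+m2^pq$ nodes and an average $\nu$, both supported in the unit ball, such that*

$$\|\partial_hF(x)-V_\nu(x)\|\le C(h+\epsilon)$$

*for all $F\in\mathcal F(B)$, $x$, and $h$. The constant $C$ depends only on $F$.*

*Proof.* Consider a term $w\,(\prod_{i\ne j}\Delta_{\tau_i})\phi(t)$ of $\sigma_j$. Choose $u_i$ with $b_i^Tu_i=0$ and $b_j^Tu_i=1$, and choose $y$ with $b_j^Ty=t$. The functional

$$f\mapsto w\,\Big(\prod_{i\ne j}\Delta_{\tau_iu_i}\Big)f(y)$$

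uses at most $2^p$ nodes. It annihilates affine functions, since $p\ge2$, and it annihilates every function of $b_i^Ty$ for $i\ne j$. On $\phi(b_j^Ty)$ it equals the given term. Subtracting all these functionals from the formula preserves (4.1) and leaves $\|\sigma_j(\phi)\|\le\epsilon\operatorname{Lip}\phi$.

Both properties survive if we multiply the nodes and the segments by $\rho>0$ and divide the weights by $\rho$. For small $\rho$, the nodes and segments lie in the unit ball and $\sum\|w_k\|\|y_k\|^2\le1$. Taylor's theorem for $S$ then gives

$$\partial_hF(x)=S'(\Phi(x))\,\partial_h\Phi(x)+O(h).$$

The residual bound, applied to $t\mapsto\phi_j(b_j^Tx+ht)/h$, gives

$$\partial_h\Phi(x)=\int\Phi'(x+hy)\,d\nu(y)+O(\epsilon).$$

Finally, $S'(\Phi(x))\Phi'(x+hy)=F'(x+hy)+O(h)$ for $\nu$-almost every $y$. $\square$

By Lemma 2.1, we obtain an accurate scheme whenever we can take $\epsilon=O(h)$.

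### 4.2. A scheme for every set of directions

**Theorem 4.2.** *For every $B$ there is an accurate scheme with $n(h)\le C(m,N)\log(1/h)$.*

*Proof.* Scale the rows of $B$ to unit length. Choose a unit vector $v$ with $b_j^Tv\ne0$ for all $j$, and let $\nu$ be uniform on the segment $[0,v]$. Start with the formula

$$f\mapsto\int\nabla(\mathcal If)\,d\nu,$$

where $\mathcal If$ is the tensor product interpolant on $\{0,\dots,p-1\}^N$. Each residual $\sigma_j(\phi)=\sum_ac_a\phi(t_a)$ has at most $p^N+2$ terms, has $|t_a|\le T:=pN$, and annihilates polynomials of degree less than $p$.

We will use the following fact. A functional on $r\ge p$ consecutive points of a uniform grid that annihilates these polynomials is a combination of $r-p$ $p$-fold differences. Indeed, such functionals form a space of dimension $r-p$, and the $r-p$ translates of the $p$th difference are independent.

Let $I_\tau(t)\phi$ be the value at $t$ of the polynomial interpolating $\phi$ at $\tau(\lfloor t/\tau\rfloor+i)$, $0\le i<p$. Then

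$$|\phi(t)-I_\tau(t)\phi|\le C(p)\,\tau\operatorname{Lip}\phi.$$

The functional $I_\tau(t)-I_{2\tau}(t)$ is supported on $2p-1$ consecutive points of $\tau\mathbb Z$, so it is a combination of $p-1$ differences.

Put $\tau_i=2^{-i}T$, and let $l$ be the least index with $\tau_l\le h$. Then

$$\sigma_j(\phi)=\sum_ac_aI_T(t_a)\phi+\sum_{i=1}^l\sum_ac_a\big(I_{\tau_i}(t_a)-I_{\tau_{i-1}}(t_a)\big)\phi+O(h\operatorname{Lip}\phi).$$

The first sum is supported on $p+2$ consecutive points of $T\mathbb Z$ and annihilates polynomials of degree less than $p$. It is therefore a combination of two differences. Lemma 4.1 applies with $\epsilon=O(h)$ and $q\le2+(p^N+2)(p-1)l$. $\square$

### 4.3. Lower bounds

From now on $N=2$. After reordering, scaling, and a linear change of variables, any four directions are the rows of the matrix $B_\lambda$ given by

$$b_1^T=(1,0),\quad b_2^T=(0,1),\quad b_3^T=(1,1),\quad b_4^T=(1,\lambda),\qquad\lambda\ge2.$$

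We measure the error of a formula along the kinks by

$$\theta=\max_j\ \sup_{t\in\mathbb R}\ \operatorname{dist}\Big(\sum_k(b_j^Ty_k-t)_+w_k,\ \mathbb Rb_j\Big).$$

**Lemma 4.3.** *If a scheme supports Newton's method for $B_\lambda$, then $\theta=O(\sqrt h)$.*

*Proof.* Fix $b=b_j$ and a unit vector $c\perp b$. Let $g=\sum_k(b^Ty_k-t)_+w_k$ and $\kappa=g^Tc$. We must bound $|\kappa|$. By (4.1), $\kappa=0$ unless $|t|\le\|b\|$.

The map $F(x)=x+(b^Tx)_+c$ has the regular solution $0$. Let $x_0=-thb/\|b\|^2$ and $x_1=x_0+\sqrt h\,c$. At both points the difference Jacobian is $I+cg^T$, and $F(x_1)-F(x_0)=\sqrt h\,c$. The Newton iterates from these points therefore differ by

$$\sqrt h\,\frac{\kappa}{1+\kappa}\,c.$$

By (4.2) both iterates are $O(h)$, uniformly for $|t|\le\|b\|$. Hence $\kappa=O(\sqrt h)$. $\square$

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. The next proof tests a formula on an artificial function built from the linear relations among its nodes, in the spirit of Dehn's argument for dissections [7].

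**Lemma 4.4.** *For each $n$ there is a family of at most $(2n^2)^{2n}$ nonzero integer polynomials $P$, with $\deg P\le2n$ and $\|P\|_1\le16^n$, whose set $Z_n$ of complex roots has the following property. For every $\lambda\ge2$ and every formula with $n$ nodes,*

$$\operatorname{dist}(\lambda,Z_n)\le16\lambda^2n^2\theta.\tag{4.3}$$

*Proof.* Translating the nodes changes neither (4.1) nor $\theta$. We take $y_1=0$ and regard the other nodes as a point $y\in\mathbb R^{2n-2}$.

Call the linear forms $b_j^T(y_k-y_l)$, $k<l$, *gaps*. There are at most $2n^2$ gaps, and they span the dual space. Each has at most four nonzero coefficients, taken from $\pm1,\pm\lambda$. Our family consists of the determinants of $2n-2$ gaps, viewed as polynomials in $\lambda$, that are not identically zero. It satisfies the stated bounds.

We may assume $\lambda\notin Z_n$. Then every determinant $P$ of gaps satisfies

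$$|P'(\lambda)|\le L|P(\lambda)|,\qquad L=2n/\operatorname{dist}(\lambda,Z_n).\tag{4.4}$$

The zero sets of the gaps divide $\mathbb R^{2n-2}$ into pointed polyhedral cones. Write $y=\sum_g\alpha_gg$, where $\alpha_g\ge0$ and the vectors $g$ span the extreme rays of a closed cone containing $y$. Each ray lies in the common kernel of $2n-3$ independent gaps. By Cramer's rule we may choose $g=g(\lambda)$ with polynomial entries, in such a way that the value of every gap at $g$ is, up to sign, a determinant of gaps.

Set $\dot y=\sum_g\alpha_gg'(\lambda)$, with $\dot y_1=0$, and $\dot b_j=db_j/d\lambda$. For fixed $j$ put

$$t_k=b_j^Ty_k,\qquad\dot t_k=\dot b_j^Ty_k+b_j^T\dot y_k.$$

Each gap has one sign on the cone, so (4.4) gives

$$|\dot t_k-\dot t_l|\le L\sum_g\alpha_g|b_j^T(g_k-g_l)|=L|t_k-t_l|.$$

Thus the data $(t_k,\dot t_k)$ have a piecewise linear interpolant of the form $c_0+\sum_kc_k(t-t_k)_+$, with $|c_k|\le2L$ for $k\ge1$. Applying the formula to this function of $b_j^Ty$, we find that $\sum_k\dot t_kw_k$ is within $\zeta=2nL\theta$ of $\mathbb Rb_j$. By (4.1),

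$$\sum_k\dot t_kw_k=\dot b_j+Wb_j,\qquad W=\sum_kw_k\dot y_k^T,$$

and $W$ does not depend on $j$.

The cases $j=1,2,3$ give $|W_{21}|\le\zeta$, $|W_{12}|\le\zeta$, and $|W_{22}-W_{11}|\le(2+\sqrt2)\zeta$. The case $j=4$ gives

$$|1+W_{21}+\lambda(W_{22}-W_{11})-\lambda^2W_{12}|\le\sqrt{1+\lambda^2}\,\zeta.$$

For $\lambda\ge2$ these imply $1\le4\lambda^2\zeta$, which is (4.3). $\square$

It follows that the order in Theorem 4.2 cannot be lowered.

**Theorem 4.5.** *Let $G(h)=o(\log(1/h))$ be positive. There is a dense $G_\delta$ set of $\lambda\ge2$ for which every scheme supporting Newton's method for $B_\lambda$ has $n(h)>G(h)$ along a sequence $h\to0$.*

*Proof.* Fix a rational $a/q\ge2$. If $P$ is in the family of Lemma 4.4, then $Q(z)=q^{2n}P((a+z)/q)$ has integer coefficients, so its nonzero roots have modulus at least $1/\|Q\|_1$. Hence every point of $Z_n$ other than $a/q$ is at distance at least $A^{-n}$ from $a/q$, where $A>1$ depends only on $a$ and $q$.

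For small $h$ we have $A^{-G(h)}\ge4h^{1/4}$. The point $a/q+2h^{1/4}$ then lies in the open set

$$U_h=\{\lambda:\ \operatorname{dist}(\lambda,Z_n)>h^{1/4}\text{ for all }n\le G(h)\}.$$

So $\bigcup_{h<1/i}U_h$ is open and dense in $[2,\infty)$ for every $i$. By Baire's theorem, a dense $G_\delta$ set of $\lambda$ lies in $U_h$ for arbitrarily small $h$.

If $\lambda\in U_h$ and $n(h)\le G(h)$, then Lemmas 4.3 and 4.4 give $h^{1/4}=O(G(h)^2\sqrt h)$. This is false for small $h$. $\square$

### 4.4. The typical cost

The bound on the size of $Z_n$ leaves room for errors as small as $n^{-cn}$. We now attain such errors for almost every $\lambda$, using three published facts.

- The Mahler measure of $R(t)=a\prod_{i=1}^k(t-\alpha_i)$ is $M(R)=|a|\prod\max(1,|\alpha_i|)$. It is multiplicative, and $1\le M(R)\le\|R\|_1\le2^kM(R)$ for nonzero integer polynomials [2, §1.6].
- By Siegel's lemma, a homogeneous linear equation in $l+1\ge2$ unknowns, with integer coefficients bounded by $A\ge1$, has a nonzero integer solution with entries bounded by $((l+1)A)^{1/l}$ [2, §2.9].
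- The covering radius of a lattice in $\mathbb R^r$, multiplied by the length of a shortest nonzero dual vector, is at most $r/2$ [1].

The first lemma is a standard metric estimate (compare [3]), with the dependence on the degree made explicit.

**Lemma 4.6.** *For almost every $\lambda$ there is $c\in(0,1]$ such that every nonzero integer polynomial $R$ of degree at most $k$ satisfies*

$$|R(\lambda)|\ge c^k\big(2^kM(R)\big)^{-9k}.\tag{4.5}$$

*Proof.* By multiplicativity it suffices to treat irreducible $R$ of degree exactly $k\ge1$. Let $T=2^kM(R)$, and let $\alpha$ be a root nearest to $\lambda$. Every root satisfies $|\lambda-\alpha_i|\ge|\alpha-\alpha_i|/2$, so

$$|R(\lambda)|\ge2^{1-k}|\lambda-\alpha|\,|R'(\alpha)|.$$

The resultant $a^{k-1}\prod R'(\alpha_i)$ is a nonzero integer, and $|R'(\alpha_i)|\le k\|R\|_1\max(1,|\alpha_i|)^{k-1}$. Hence $|R'(\alpha)|\ge(k\|R\|_1M(R))^{1-k}$, which gives

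$$|R(\lambda)|\ge T^{-2k}|\lambda-\alpha|.$$

At most $2^{6lk}$ polynomials of degree $k$ have $2^l\le T<2^{l+1}$, and none do unless $l\ge k$. Therefore $\sum_RkT^{-7k}<\infty$. By the Borel-Cantelli lemma, for almost every $\lambda$ we have $|\lambda-\alpha|\ge T^{-7k}$ for all but finitely many $R$. For transcendental $\lambda$ the constant $c$ absorbs the exceptions. $\square$

We need a polynomial that is very small at $\lambda$ and whose intermediate values in Horner's rule are positive, because those values will determine the weights of an average. The proof combines the duality method of Davenport and Schmidt [6] with the recurrence argument of Thue and Pisot (see [16]).

**Lemma 4.7.** *Let $\lambda\ge2$ satisfy (4.5). For all large $n$, with $d=\lfloor\log_2n\rfloor$, there are integers $a_0,\dots,a_d$ with $|a_i|<2^{3n}$ such that the numbers*

$$r_0=a_0,\qquad r_i=\lambda r_{i-1}+a_i$$

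*satisfy $r_i\ge1$ for $i<d$ and $|r_d|\le n^{-n/30}$.*

*Proof.* Let $k=\lfloor d/20\rfloor$. We first show that for large $n$ no nonzero integer vector $(z_0,\dots,z_d)$ satisfies

$$|z_0|\le2^{nk},\qquad|z_{i+1}-\lambda z_i|\le4^{-n}\quad(0\le i<d).\tag{4.6}$$

Suppose one does. Then $X=|z_0|\ge1$, since otherwise every $z_i$ would vanish. Also $|z_i-\lambda^iz_0|\le4^{-n}\lambda^i$. For a polynomial $R=\sum R_it^i$ of degree at most $d$, write $\langle R\rangle=\sum R_iz_i$, so that

$$|\langle R\rangle-z_0R(\lambda)|\le4^{-n}\lambda^d\|R\|_1.\tag{4.7}$$

Let $k\le l\le d$. Since $|z_i|\le2\lambda^iX$, Siegel's lemma gives a nonzero integer polynomial $Q_l$ of degree at most $l$, with $\langle Q_l\rangle=0$ and coefficients bounded by $4\lambda X^{1/l}\le4\lambda2^n$. As long as the degrees do not exceed $d$,

$$|\langle t^{j+1}Q_l\rangle-\lambda\langle t^jQ_l\rangle|\le4^{-n}\|Q_l\|_1<1.$$

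The brackets are integers, so by induction they all vanish.

Let $R$ be the primitive greatest common divisor of $Q_k$ and $Q_{\lceil d/2\rceil}$. By Bézout's identity, $R$ is a sum of multiples of these two polynomials in $\mathbb Q[t]$, each of degree at most $k+\lceil d/2\rceil\le d$. Hence $\langle R\rangle=0$. Moreover $\deg R\le k$, and

$$T:=2^kM(R)\le2^kM(Q_{\lceil d/2\rceil})\le2^{k+2}\lambda(d+1)X^{2/d}.$$

Combining (4.5) and (4.7), and using $9k+1\le d/2$, we obtain

$$4^nX\le\lambda^dc^{-k}T^{9k+1}\le\exp(O(d^2))\,X.$$

Since $d\le\log_2n$, this is impossible for large $n$. So (4.6) has no nonzero solution.

Now consider the lattice of vectors

$$(4^{-n}r_0,\dots,4^{-n}r_{d-1},\,2^{nk}r_d),\qquad a\in\mathbb Z^{d+1}.$$

The identity

$$\sum_{i=0}^dz_{d-i}a_i=\sum_{i<d}(z_{d-i}-\lambda z_{d-i-1})r_i+z_0r_d$$

shows that its dual vectors have coordinates $4^n(z_{d-i}-\lambda z_{d-i-1})$ and $2^{-nk}z_0$, with $z\in\mathbb Z^{d+1}$. We have just shown that every nonzero dual vector has length greater than one. The covering radius is therefore at most $d$.

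Choose a lattice point within distance $d$ of $(d+1,\dots,d+1,0)$. Then $4^n\le r_i\le(2d+1)4^n$ for $i<d$, and $|r_d|\le d\,2^{-nk}$. The stated bounds follow for large $n$. $\square$

**Theorem 4.8.** *Let $\Lambda(h)=\log(1/h)/\log\log(1/h)$. There is an absolute constant $C$ such that, for almost every $\lambda\ge2$:*

1. *some accurate scheme for $B_\lambda$ has $n(h)\le C\Lambda(h)$ for all small $h$;*
2. *every scheme supporting Newton's method for $B_\lambda$ has $n(h)\ge\Lambda(h)/11$ for all small $h$.*

*Proof.* We begin with the lower bound. Since $\sum_n|Z_n|n^{-5n}<\infty$, almost every $\lambda$ satisfies $\operatorname{dist}(\lambda,Z_n)\ge c_\lambda n^{-5n}$ for some $c_\lambda>0$ and all $n$. Lemmas 4.3 and 4.4 then give

$$(5n(h)+2)\log n(h)\ge\tfrac12\log(1/h)-O(1),$$

which implies part 2.

For part 1, take $d$, $a_i$, and $r_i$ from Lemma 4.7. Put

$$\tau_i=\lambda^{d-1-i}\quad(0\le i<d),\qquad H=\sum_{i<d}r_i\tau_i\ge1.$$

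The starting formula is the convex combination, with coefficients $r_i\tau_i/H$, of the coordinate central differences with increments $\tau_i$. The average $\nu$ is the same combination of the uniform measures on the segments $[-\tau_i\mathbf 1,\tau_i\mathbf 1]$.

Let $[t]$ denote the functional $\phi\mapsto\phi(t)-\phi(-t)$, and let $E(t)=\sum_{i<d}r_i[t\tau_i]$. The residual for a row $(\alpha,\beta)$ is

$$\frac1{2H}\left\{\binom{E(\alpha)}{E(\beta)}-\binom{\alpha}{\beta}\frac{E(\alpha+\beta)}{\alpha+\beta}\right\}.\tag{4.8}$$

Here $p=3$, and direct expansion gives

$$([u+v]-[u]-[v])\phi=\Delta_u\Delta_v\Delta_{u+v}\phi(-u-v).\tag{4.9}$$

Thus each use of additivity of $[\cdot]$ costs one threefold difference. We write $\equiv$ for equality modulo the span of the differences used.

The residuals $\sigma_1$ and $\sigma_2$ vanish. With $2d$ instances of (4.9) we have $E(2)\equiv2E(1)$ and $E(1+\lambda)\equiv E(1)+E(\lambda)$. By (4.8),

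$$\sigma_3\equiv0,\qquad\sigma_4\equiv\frac{E(\lambda)-\lambda E(1)}{2H(1+\lambda)}\binom{-1}{1}.$$

The recurrence for $r_i$ gives the exact identity

$$E(\lambda)-\lambda E(1)=\sum_{i=0}^da_i[\lambda^{d-i}]-r_d[1].\tag{4.10}$$

It remains to form $\sum a_i\lambda^{d-i}=r_d$ with few additions, for which we use Straus's method [17]. First form all subset sums of the $d+1$ numbers $\operatorname{sign}(a_i)\lambda^{d-i}$. This takes at most $2^{d+1}\le2n$ additions. Next read the binary digits of all the $|a_i|$ simultaneously, from the top. At each of the $3n$ positions, double the running total and add the subset sum selected by the digits in that position. This takes at most $6n$ more additions.

Applying (4.9) to each addition, and using $[-t]=-[t]$, we obtain

$$\sum_{i=0}^da_i[\lambda^{d-i}]\equiv[r_d]$$

with at most $8n$ differences. So (4.10) reduces to $[r_d]-r_d[1]$, which is bounded by $4|r_d|\operatorname{Lip}\phi$.

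Lemma 4.1 now applies with $q\le8n+2d$ and $\epsilon\le n^{-n/30}$. It yields a formula with $O(n)$ nodes, with an absolute constant. Taking $n=\lceil31\Lambda(h)\rceil$ makes $\epsilon\le h$ for small $h$, and Lemma 2.1 completes the proof. $\square$

## 5. Example

We close by showing that Corollary 3.2 fails for the usual product $(F(x+hq)-F(x))/h$, $\|q\|=1$. Let

$$F(x)=A\binom{\phi(x_1)}{\phi(x_2)},\qquad A=\begin{pmatrix}1&-3\\-3&1\end{pmatrix},\qquad\phi(t)=t+8t_+.$$

This map is in the class treated in [9]. Its generalized Jacobians are products of $A$ with diagonal matrices having entries in $[1,9]$, so $x^*=0$ is regular.

Apply Newton-GMRES with $\eta\le1/2$ from $x=(0,-t)^T$, where $t\ge h$. The first Arnoldi vector is $q_1=(-3,1)^T/\sqrt{10}$. Its computed product is

$$Aq_1=2.8\,q_1+2.4\,q_2,\qquad q_2=(1,3)^T/\sqrt{10}.$$

The relative residual after one iteration exceeds $0.65$, so a second is taken. The vector $q_2$ points to the other side of the kink $x_1=0$, and its computed product is $A(9,3)^T/\sqrt{10}$. Since

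$$\tfrac t2A(-3,1)^T+\tfrac t6A(9,3)^T=-F(x),$$

GMRES reports a zero residual and returns

$$s=\tfrac t2(-3,1)^T+\tfrac t6(1,3)^T,\qquad x+s=(-4t/3,\,0)^T.$$

The problem is symmetric in the two coordinates, so the error grows by the factor $4/3$ at every step. This happens for every $h$, and from initial errors as small as $h$.

At the same initial point the matrix of Theorem 3.1 is $V=A\operatorname{diag}(9,1)$, and $V^{-1}F(x)=x$. With the products (3.1), $\ell$ large, and GMRES run to completion, the error after one step is $O(2^{-\ell}t)$.

## References

[1] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[2] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[3] Y. Bugeaud, *Approximation by Algebraic Numbers*, Cambridge University Press, 2004.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

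[5] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974), pp. 117–119.

[6] H. Davenport and W. M. Schmidt, *Approximation to real numbers by algebraic integers*, Acta Arith., 15 (1969), pp. 393–416.

[7] M. Dehn, *Über Zerlegung von Rechtecken in Rechtecke*, Math. Ann., 57 (1903), pp. 314–332.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[9] K. R. Fowler and C. T. Kelley, *Pseudo-transient continuation for nonsmooth nonlinear equations*, SIAM J. Numer. Anal., 43 (2005), pp. 1385–1406.

[10] A. Griewank, *On stable piecewise linearization and generalized algorithmic differentiation*, Optim. Methods Softw., 28 (2013), pp. 1139–1178.

[11] L. Hajdu and R. Tijdeman, *Algebraic aspects of discrete tomography*, J. Reine Angew. Math., 534 (2001), pp. 119–128.

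[12] C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, 1995.

[13] K. A. Khan and Y. Yuan, *Constructing a subgradient from directional derivatives for functions of two variables*, J. Nonsmooth Anal. Optim., 1 (2020), article 6061.

[14] A. Peled and B. Liu, *A new hardware realization of digital filters*, IEEE Trans. Acoust. Speech Signal Process., 22 (1974), pp. 456–462.

[15] F. A. Potra, L. Qi, and D. Sun, *Secant methods for semismooth equations*, Numer. Math., 80 (1998), pp. 305–324.

[16] R. Salem, *Algebraic Numbers and Fourier Analysis*, Heath, 1963.

[17] E. G. Straus, *Addition chains of vectors (Problem 5125)*, Amer. Math. Monthly, 71 (1964), pp. 806–808.
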